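\documentclass[times,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\J}{J_{\mathrm{FRC}}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Spectral Stability Condition for Fuzzy Relational Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fuzzy relational clustering assigns partial memberships to objects on the basis of their pairwise dissimilarities. The uninformative partition in which all memberships are equal is always a stationary point of its objective. Costa and Thompson showed that this partition is a saddle point whenever an explicit matrix $\mathbf{Q}$ has a negative eigenvalue, by expanding a quotient to second order and regrouping the terms. We give a simpler proof under the same hypotheses. Double centring the dissimilarities splits the objective exactly into a part with no denominator and a part that is already quadratic in the perturbation of the weights. The matrix $\mathbf{Q}$ can then be read off from Taylor's formula in one variable. The same centring gives the condition for kernel dissimilarities.
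\end{abstract}

\begin{keyword}
Fuzzy clustering \sep relational data \sep double centring \sep saddle point \sep uniform collapse
\end{keyword}

\end{frontmatter}

\section{Introduction}

In many clustering problems, all that is known about $n$ objects is an $n\times n$ matrix $\mathbf{R}$ of dissimilarities. Fuzzy Relational Clustering (FRC) uses this matrix to share each object among $c$ clusters, and a fuzzifier function governs how soft the resulting partition is. Well-known instances are Relational Fuzzy $c$-Means \cite{hathaway1989} and FANNY \cite{kaufman1990}. Such methods can return the {\it uniform solution}, in which every membership equals $1/c$, so it is useful to know when this solution fails to be a local minimum of the objective.

The question was first studied for Fuzzy $c$-Means (FCM), which uses squared Euclidean distances and the power fuzzifier $u^m$. Ismail and Selim \cite{ismail1986} tested local optimality through the Hessian of the criterion, and Tucker \cite{tucker1987} showed that FCM can stop at a saddle point. Yu et al.\ \cite{yu2004} obtained an eigenvalue threshold on $m$ for the stability of the uniform solution. Costa and Thompson \cite[Theorem 3.2]{costa2026} recently extended that result to arbitrary dissimilarities and fuzzifiers, and theirs is the only proof at this level of generality that we know of. They expand the numerator, the denominator and the reciprocal of the denominator of each cluster's cost to second order. Multiplying out leaves five quadratic terms, three of which are then recombined into a double-centred matrix.

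In this paper, we prove their theorem without that computation. We first write $R_{jk}$ as an additive part $a_j+a_k$ plus a double-centred part. The additive part cancels the denominator exactly. The centred part has a numerator that vanishes to second order at the uniform solution, so only the limiting value of its denominator matters. The tool is classical: double centring comes from multidimensional scaling \cite{torgerson1952}, and Roth et al.\ \cite{roth2002} applied it to hard clustering of non-metric data. For Euclidean data, our splitting is the K\"onig--Huygens decomposition of scatter, whose fuzzy form is used in \cite{wu2005}. Our contribution is the observation that this splitting, which holds for every symmetric $\mathbf{R}$, replaces the Hessian calculation.

Section~\ref{sec:frc} sets out the objective and the meaning of stability. Section~\ref{sec:stability} contains the whole proof, followed by the kernel corollary, and Section~\ref{sec:conclusion} concludes. A supplementary result on the membership update, which the proof does not use, is given in \ref{app:update}.

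\section{Fuzzy Relational Clustering}\label{sec:frc}

\subsection{The objective and the fuzzifier}

Let $c\ge 2$, and let $\mathbf{R}\in\mathbb{R}^{n\times n}$ be symmetric with non-negative entries. A fuzzy partition is a matrix $\mathbf{U}\in[0,1]^{c\times n}$ whose columns sum to one. As in \cite{klawonn2003,costa2026}, a fuzzifier is a function $t_m:[0,1]\to[0,1]$ with $t_m(0)=0$ and $t_m(1)=1$ that is of class $\mathcal{C}^2$ on $(0,1)$, with $t_m'>0$ and $t_m''>0$ there. FRC minimises
\begin{equation}\label{eq:objective}
\J(\mathbf{U})=\sum_{i=1}^c\frac{\mathbf{w}_i^\top\mathbf{R}\mathbf{w}_i}{2S_i},
\qquad
\mathbf{w}_i=\big(t_m(u_{i1}),\ldots,t_m(u_{in})\big)^\top,
\qquad
S_i=\one_n^\top\mathbf{w}_i,
\end{equation}
over the fuzzy partitions for which every $S_i$ is positive. The fuzzifier enters the stability condition through three positive numbers,
\begin{equation*}
\zeta=t_m(1/c),\qquad \chi=t_m'(1/c),\qquad \psi=t_m''(1/c).
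\end{equation*}

\subsection{The uniform solution}\label{subsec:uniform}

The uniform solution is $\mathbf{U}^*=\one_c\one_n^\top/c$. Cluster centres, when they exist, are determined by $\mathbf{U}$ and do not appear in Expression~\eqref{eq:objective}, so we omit them from the notation. A perturbation $\bDelta=(\delta_{ij})\in\mathbb{R}^{c\times n}$ with rows $\bdelta_1^\top,\ldots,\bdelta_c^\top$ is {\it admissible} if $\sum_i\bdelta_i=\mathbf{0}$. The fuzzy partitions near $\mathbf{U}^*$ are exactly the matrices $\mathbf{U}^*+\bDelta$ with $\bDelta$ admissible and small in the Frobenius norm $\|\cdot\|$.

Loss of stability has the same meaning here as in \cite{costa2026}: the uniform solution is a {\it saddle point}, that is, a stationary point of $\J$ with negative curvature in one admissible direction and positive curvature in another.

\section{Stability analysis}\label{sec:stability}

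\subsection{The objective after double centring}

Let $\mathbf{H}=\mathbf{I}_n-\one_n\one_n^\top/n$ be the centring matrix, $\mathbf{r}=\mathbf{R}\one_n$ the vector of row sums, and $R_{\bullet\bullet}=\one_n^\top\mathbf{r}$ their total. Multiplying out $\mathbf{HRH}$ gives the usual double centring formula
\begin{equation}\label{eq:centring}
\mathbf{R}=\mathbf{a}\one_n^\top+\one_n\mathbf{a}^\top+\mathbf{HRH},
\qquad\text{where}\quad
\mathbf{a}=\frac{\mathbf{r}}{n}-\frac{R_{\bullet\bullet}}{2n^2}\one_n .
\end{equation}

\begin{proposition}\label{prop:split}
With $\mathbf{e}_i=\mathbf{w}_i-\zeta\one_n$, we have
\begin{equation}\label{eq:split}
\J(\mathbf{U})-\J(\mathbf{U}^*)
=\sum_{i=1}^c\mathbf{a}^\top\mathbf{e}_i
+\sum_{i=1}^c\frac{\mathbf{e}_i^\top\mathbf{HRH}\,\mathbf{e}_i}{2S_i}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\one_n^\top\mathbf{w}_i=S_i$ and $\mathbf{H}\mathbf{w}_i=\mathbf{H}\mathbf{e}_i$, Expression~\eqref{eq:centring} gives
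\begin{equation*}
\mathbf{w}_i^\top\mathbf{R}\mathbf{w}_i=2S_i\,\mathbf{a}^\top\mathbf{w}_i+\mathbf{e}_i^\top\mathbf{HRH}\,\mathbf{e}_i .
\end{equation*}
Divide by $2S_i$, sum over $i$, and subtract the value at $\mathbf{U}^*$, where $\mathbf{w}_i=\zeta\one_n$ and $\mathbf{e}_i=\mathbf{0}$.
\end{proof}

\subsection{The spectral condition for loss of stability}

The following statement contains Theorem 3.2 of \cite{costa2026}, together with the stationarity of $\mathbf{U}^*$ and the formula for the full Hessian obtained there.

\begin{theorem}[Costa and Thompson]\label{thm:main}
Let
\begin{equation*}
\mathbf{Q}=\frac{\chi^2}{2n\zeta}\mathbf{HRH}+\frac{\psi}{2n}\diag(\mathbf{r})-\frac{\psi R_{\bullet\bullet}}{4n^2}\mathbf{I}_n
=\frac{\chi^2}{2n\zeta}\mathbf{HRH}+\frac{\psi}{2}\diag(\mathbf{a}).
\end{equation*}
For admissible $\bDelta\to\mathbf{0}$,
\begin{equation}\label{eq:second}
\J(\mathbf{U}^*+\bDelta)=\J(\mathbf{U}^*)+\sum_{i=1}^c\bdelta_i^\top\mathbf{Q}\bdelta_i+o(\|\bDelta\|^2).
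\end{equation}
In particular, $\mathbf{U}^*$ is stationary. It has an admissible direction of negative curvature if and only if $\lambda_{\min}(\mathbf{Q})<0$, and in that case it is a saddle point.
\end{theorem}

\begin{proof}
By Taylor's formula, $e_{ij}=\chi\delta_{ij}+\psi\delta_{ij}^2/2+o(\|\bDelta\|^2)$. In the first sum of Expression~\eqref{eq:split}, the linear terms cancel because $\sum_i\delta_{ij}=0$. This leaves $(\psi/2)\sum_i\bdelta_i^\top\diag(\mathbf{a})\bdelta_i+o(\|\bDelta\|^2)$. The numerators in the second sum are quadratic in $\mathbf{e}_i$, so replacing $\mathbf{e}_i$ by $\chi\bdelta_i$ and $S_i$ by its limit $n\zeta>0$ changes that sum by $o(\|\bDelta\|^2)$. This proves Expression~\eqref{eq:second}.

If $\lambda_{\min}(\mathbf{Q})\ge0$, the quadratic term is never negative. Suppose that $\lambda_{\min}(\mathbf{Q})<0$, so that $\mathbf{R}\neq\mathbf{0}$ and hence $R_{\bullet\bullet}>0$. As in \cite{costa2026}, take $\bdelta_1=-\bdelta_2=\bgamma$ and all other rows zero, for which the quadratic term is $2\bgamma^\top\mathbf{Q}\bgamma$. This is negative when $\bgamma$ is an eigenvector for $\lambda_{\min}(\mathbf{Q})$, and it equals $\psi\,\one_n^\top\mathbf{a}=\psi R_{\bullet\bullet}/(2n)>0$ when $\bgamma=\one_n$.
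\end{proof}

\begin{corollary}[{\cite[Corollary 3.2.1]{costa2026}}]\label{cor:kernel}
Suppose that $R_{jk}=K_{jj}+K_{kk}-2K_{jk}$ for a symmetric positive semi-definite matrix $\mathbf{K}$. Let $\mathbf{D}$ be the diagonal part of $\bar{\mathbf{K}}=\mathbf{HKH}$, assume $\mathbf{D}\succ0$, and put
\begin{equation*}
\mathbf{F}=\frac1n\mathbf{D}^{-1/2}\bar{\mathbf{K}}\mathbf{D}^{-1/2},
\qquad
\kappa=\frac{2\chi^2}{\zeta\psi}.
\end{equation*}
Then $\lambda_{\min}(\mathbf{Q})<0$ if and only if $\kappa\lambda_{\max}(\mathbf{F})>1$, and in that case $\mathbf{U}^*$ is a saddle point.
\end{corollary}

\begin{proof}
Since $\mathbf{H}\one_n=\mathbf{0}$, we have $\mathbf{HRH}=-2\bar{\mathbf{K}}$. The diagonal of Expression~\eqref{eq:centring} then reads $0=2a_j-2\bar K_{jj}$, so $\diag(\mathbf{a})=\mathbf{D}$. Therefore
\begin{equation*}
\mathbf{Q}=\frac{\psi}{2}\,\mathbf{D}^{1/2}(\mathbf{I}_n-\kappa\mathbf{F})\,\mathbf{D}^{1/2},
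\end{equation*}
which has a negative eigenvalue exactly when $\mathbf{I}_n-\kappa\mathbf{F}$ does.
\end{proof}

The final change of variables by $\mathbf{D}^{1/2}$ is the one used in \cite{costa2026}. For the power fuzzifier, $\kappa=2m/(m-1)$ and the condition becomes $m(1-2\lambda_{\max}(\mathbf{F}))<1$, which for the linear kernel is the rule of Yu et al.\ \cite{yu2004}. The remainder in Expression~\eqref{eq:second} is uniform over directions, so the proof also shows that $\mathbf{U}^*$ is a strict local minimum when $\lambda_{\min}(\mathbf{Q})>0$.

The kernel case shows where the two parts of $\mathbf{Q}$ come from. There, $a_j$ is the squared distance in feature space from the $j$th object to the centre of mass. The first sum in Expression~\eqref{eq:split} equals $\sum_j a_j\big[\sum_i t_m(u_{ij})-c\,t_m(1/c)\big]$, which is the cost that convexity of the fuzzifier places on unequal memberships. The second sum is minus the weighted scatter of the cluster centres about the centre of mass. Stability is lost when, at second order, the gain from separating the centres can exceed that cost.

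\section{Conclusion}\label{sec:conclusion}

We derived the stability condition of Costa and Thompson from one exact identity and Taylor's formula for the fuzzifier. The argument covers every symmetric non-negative dissimilarity matrix, every fuzzifier and every $c\ge2$. It needs no Lagrange multipliers, no expansion of a denominator and no Euclidean embedding.

Like the original, the result is local, and it does not decide whether $\mathbf{U}^*$ is a local minimum when $\lambda_{\min}(\mathbf{Q})=0$. Since Expression~\eqref{eq:split} has no remainder, it may be a useful starting point for that case, and for comparing $\mathbf{U}^*$ with distant partitions.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Connection of the saddle point condition and the membership update}\label{app:update}

The analysis in \cite{costa2026} and in Section~\ref{sec:stability} concerns the objective. One may also ask whether $\mathbf{U}^*$ is unstable as a fixed point of the iteration defined by the first-order conditions in \cite[Section 3.1]{costa2026}. That iteration sends $\mathbf{U}$ to the solution $\mathbf{U}^+$ of
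\begin{equation}\label{eq:update}
t_m'(u_{ij}^+)\,g_{ij}(\mathbf{U})=\lambda_j,
\qquad \sum_{i=1}^c u_{ij}^+=1,
\qquad
g_{ij}(\mathbf{U})=\frac{(\mathbf{R}\mathbf{w}_i)_j}{S_i}-\frac{\mathbf{w}_i^\top\mathbf{R}\mathbf{w}_i}{2S_i^2}.
\end{equation}
Proposition~\ref{prop:split} answers this question too. We examine the Jacobian at the uniform solution, as was done for Gustafson--Kessel clustering in \cite{chaomurilige2015}. We use the linearisation principle \cite{lasalle1986}: a fixed point of a $\mathcal{C}^1$ map in finite dimensions is asymptotically stable if the derivative there has spectral radius below one, and Lyapunov unstable if the spectral radius exceeds one.

\begin{theorem}\label{thm:update}
If $a_j\ne0$ for all $j$, then Expression~\eqref{eq:update} defines a $\mathcal{C}^1$ map near $\mathbf{U}^*$ that fixes $\mathbf{U}^*$. Its derivative there acts on admissible perturbations by $\bdelta_i\mapsto\mathbf{M}\bdelta_i$, where, with $\kappa=2\chi^2/(\zeta\psi)$,
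\begin{equation*}
\mathbf{M}=-\frac{\kappa}{2n}\diag(\mathbf{a})^{-1}\mathbf{HRH}
=\mathbf{I}_n-\frac{2}{\psi}\diag(\mathbf{a})^{-1}\mathbf{Q}.
\end{equation*}
If $a_j>0$ for all $j$ and $\lambda_{\min}(\mathbf{Q})<0$, then $\mathbf{U}^*$ is Lyapunov unstable.
\end{theorem}

\begin{proof}
The quantity $g_{ij}$ is the partial derivative of the objective with respect to $w_{ij}$. The proof of Proposition~\ref{prop:split} is valid for arbitrary positive weights, so we may differentiate Expression~\eqref{eq:split} to obtain
\begin{equation*}
g_{ij}(\mathbf{U}^*+\bDelta)=a_j+\frac{\chi}{n\zeta}(\mathbf{HRH}\,\bdelta_i)_j+\mathcal{O}(\|\bDelta\|^2).
\end{equation*}
At $\mathbf{U}^*$, the constraint $\sum_i(t_m')^{-1}(\lambda_j/g_{ij})=1$ is solved by $\lambda_j=\chi a_j$, and its left-hand side has derivative $c/(\psi a_j)\ne0$ with respect to $\lambda_j$. The implicit function theorem gives the required map. Differentiating Expression~\eqref{eq:update} at $\mathbf{U}^*$ in an admissible direction $\bDelta$ gives
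\begin{equation*}
\psi a_j\,\dot u_{ij}^+ +\frac{\chi^2}{n\zeta}(\mathbf{HRH}\,\bdelta_i)_j=\dot\lambda_j .
\end{equation*}
The left-hand side sums to zero over $i$, so $\dot\lambda_j=0$, and the formula for $\mathbf{M}$ follows.

If every $a_j$ is positive, then $\diag(\mathbf{a})^{-1}\mathbf{Q}$ is similar to $\diag(\mathbf{a})^{-1/2}\mathbf{Q}\diag(\mathbf{a})^{-1/2}$, which has a negative eigenvalue whenever $\mathbf{Q}$ does. Then $\mathbf{M}$ has an eigenvector $\bgamma$ with eigenvalue greater than one. The admissible perturbation with rows $\bgamma,-\bgamma,\mathbf{0},\ldots,\mathbf{0}$ is an eigenvector of the derivative with the same eigenvalue.
\end{proof}

Positivity holds in the setting of Corollary~\ref{cor:kernel}, where $a_j=D_{jj}$. It also holds for every metric on $n\ge2$ distinct objects: in the sum $2n^2a_j=\sum_{k,l}(R_{jk}+R_{jl}-R_{kl})$, all terms are non-negative and those with $k=l\ne j$ are positive.

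Positivity cannot be dropped from the last assertion of Theorem~\ref{thm:update}. Take $n=4$ and $t_m(u)=u^5$, so that $\kappa=5/2$. Let $\mathbf{R}$ have zero diagonal, with $R_{1j}=1$ and $R_{jk}=4$ for distinct $j,k\in\{2,3,4\}$. Then $\mathbf{a}=(-3,21,21,21)^\top/16$, and each diagonal entry of $\mathbf{M}$ equals $\kappa/n=5/8$. Thus $Q_{11}=(\psi/2)\,a_1(1-5/8)<0$, and $\mathbf{U}^*$ is a saddle point. However, $\mathbf{M}$ annihilates $\one_4$ and acts as multiplication by $20/21$ on the plane of zero-sum vectors with first entry zero. Its trace is $5/2$, so its remaining eigenvalue is $25/42$, and $\mathbf{U}^*$ is asymptotically stable for the iteration. For unrestricted dissimilarities, loss of stability must therefore be understood in the saddle point sense of Section~\ref{subsec:uniform}.

\end{document}
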